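# Robust Distance-Based Formation Control of Torque-Actuated Rigid Bodies with Orientation Alignment and a Single One-Way Thruster

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distance- and orientation-based formation control of rigid bodies that have full torque actuation, independent of thrust, but only one body-fixed thruster, which can push and cannot pull. Such a body steers by turning, whereas the formation forbids it to turn relative to its neighbors. We resolve this conflict by letting the team tumble in step. We treat tree graphs and, locally, minimally and infinitesimally rigid graphs, with initial and desired pitch angles inside limits set by the thrust axes. The proposed decentralized protocol needs no online communication and no knowledge of the masses, the inertias or the size of the bounded disturbances. It guarantees prescribed performance of the distance and orientation errors, collision avoidance and connectivity maintenance between neighbors, and bounded velocities and inputs. The mean angular speed grows at most linearly with the disturbing forces. Conversely, two closely aligned neighbors with bounded speeds must rotate forever under constant loads in different directions. The linear order is optimal among controllers whose speed bound does not depend on the disturbances.

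## 1. Introduction

Formation control asks a team of agents to reach and keep prescribed relative configurations by using local information (Oh et al., 2015). When the agents are rigid bodies that carry body-fixed instruments, both their distances and their relative orientations matter. Safety further requires that the errors obey given bounds at all times, even when the dynamics are poorly known.

Prescribed performance control (Bechlioulis and Rovithakis, 2008) and funnel control (Ilchmann et al., 2002) provide such bounds without a model. Nikou et al. (2016) obtained them for the distances and Euler-angle differences of rigid bodies on a tree, assuming that the pitch angles avoid the singularity. Verginis et al. (2019) treated relative rotations on $SO(3)$. For distances alone, Mehdifar et al. (2020) considered minimally and infinitesimally rigid graphs, and Schaa et al. (2026) considered higher-order agents on both graph classes. In all these works every agent can act in every direction.

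Many vehicles, however, produce force along a single body axis. The usual remedy is to use the attitude as a virtual input that points the thrust where it is needed (Hua et al., 2009). Roza et al. (2017) achieved rendezvous of such vehicles. Lapandić et al. (2022) obtained prescribed performance for the position and yaw of one vehicle, assuming that the thrust never vanishes and that roll and pitch stay below $\pi/2$. In these designs the translational task dictates each vehicle's tilt, so relative orientations cannot be prescribed as well.

The task of Nikou et al. (2016) imposes four scalar errors per edge of a tree, yet it is solved with six inputs per agent. This suggests a question that, to the best of our knowledge, has not been considered: *do three torques and one non-negative thrust suffice?* At first sight they do not. Aligned neighbors have parallel thrust axes, while their unknown loads may call for thrusts in opposite directions.

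We show that they do suffice, for Newton–Euler dynamics with bounded disturbances and under the graph and pitch conditions of Section 3. Differences of Euler angles do not change when all bodies roll and yaw together. If they roll twice as fast as they yaw, each thrust axis sweeps a set of directions that lies in no half-space. An agent that needs a force therefore drags the team through this motion, and it fires when its own thruster points the right way. The contributions are as follows.

1. A decentralized, model-free protocol achieves the prescribed distance and orientation bounds, and it enforces the pitch bound instead of assuming it (Theorem 1). On trees, a one-time initialization extends the result to relative rotations on $SO(3)$, with arbitrary thrust axes and initial attitudes (Corollary 1).
2. The mean angular speed and the mean thrust are $O(1+W)$, where $W$ bounds the disturbing accelerations. No controller with a disturbance-independent speed bound can improve this order in general (Theorem 2).
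3. The problem becomes unsolvable in general if the thruster or a torque direction is removed, or if torque can only be produced together with thrust (Proposition 2).

Several ingredients are known. Oscillation replaces missing actuators in the transverse function approach (Morin and Samson, 2003), and Suttner (2019) adapts a dither frequency online. Our dissipation estimate is a one-sided version of the classical persistency of excitation argument (Anderson, 1977; Chaillet et al., 2008). Networks with edge-wise funnel coupling are known to follow an averaged motion (Lee et al., 2023). The difficulty here is that the excitation is shared: its rate is set jointly by agents that do not communicate, and no agent may leave its funnel while it waits for its turn.

Section 2 collects preliminaries and Section 3 states the problem. Section 4 presents the protocol and its analysis, Section 5 proves the limitations, and Section 6 concludes.

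## 2. Notation and Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $[x]_+=\max\{x,0\}$, and $\mathbf e_1,\mathbf e_2,\mathbf e_3$ for the standard basis of $\mathbb R^3$. The length of an interval $I$ is $|I|$. The Euler angles $q=[\phi,\theta,\psi]^\top$ (roll, pitch, yaw) define the rotation
$$R(q)=R_z(\psi)R_y(\theta)R_x(\phi).$$
Roll and yaw are tracked continuously as real numbers. The angle of the rotation $R^\top R'$ is denoted by $\operatorname{dist}(R,R')$. This metric is bi-invariant, so
$$\operatorname{dist}(R(q),R(q'))\le\|q-q'\|_1\le 3\|q-q'\|_\infty. \tag{1}$$

### 2.2 Prescribed Performance Control

A *performance function* has the form $\rho(t)=(\rho_0-\rho_\infty)e^{-lt}+\rho_\infty$, with $\rho_0\ge\rho_\infty>0$ and $l>0$. An error $e$ has prescribed performance if $\xi=e/\rho$ stays in a given interval $(-\alpha,\beta)$, where $\alpha,\beta>0$. We enforce this through the barrier
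$$B_{\alpha,\beta}(\xi)=\frac{\xi^2}{(\alpha+\xi)(\beta-\xi)},\qquad B_\alpha=B_{\alpha,\alpha}.$$

### 2.3 Dynamical Systems

**Proposition 1** (Hale, 1980, Section I.5). *Let $\mathcal D\subseteq\mathbb R_{\ge0}\times\mathbb R^n$ be relatively open. Let $H:\mathcal D\to\mathbb R^n$ be measurable in $t$, continuous in $x$ and bounded on compact sets. Then $\dot x=H(t,x)$ has a maximal absolutely continuous solution through every $(0,x_0)\in\mathcal D$. If a maximal solution is defined on $[0,t_{\max})$ with $t_{\max}<\infty$, its graph lies in no compact subset of $\mathcal D$.*

Consider a finite sum $U(t,x)=\sum_jB_j(\xi_j(t,x))$ of barriers with smooth arguments, on a domain where each argument lies in its interval. Put $S=\sum_j|B_j'(\xi_j)|$, and let $\nabla$ denote the gradient in $x$. We call $U$ *regular* if there is a $c_0>0$ such that, on this domain,
$$\|\nabla\xi_j\|\le c_0,\qquad|\partial_t\xi_j|\le c_0,\qquad S\le c_0(1+\|\nabla U\|).$$

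**Lemma 1.** *Let $U$ be regular, and let $x\in C^1$ solve $\dot x=-\nabla U+\delta(t)$ in the domain of $U$ on $[0,T)$. There is a constant $C$, depending only on $c_0$, the barriers and $U(0,x(0))$, such that:*

*(i) if $\|\delta\|\le\bar\delta$ on $[0,T)$, then $U^2+\|\nabla U\|\le C(1+\bar\delta)$ on $[0,T)$;*

*(ii) for every compact interval $I\subset[0,T)$, we have $\int_I\|\nabla U\|\,dt\le C\left(1+|I|+\int_I\|\delta\|\,dt\right)$.*

All lemmas are proved in Appendix A.

### 2.4 Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a static undirected graph with $\mathcal V=\{1,\dots,N\}$, $N\ge2$. Edge $k\in\mathcal E$ has endpoints $i_k,j_k$, and $D$ is the incidence matrix. For stacked positions $p\in\mathbb R^{3N}$, let $\mathcal R(p)$ be the Jacobian of $p\mapsto(\|p_{i_k}-p_{j_k}\|^2)_{k\in\mathcal E}$, and put $P(p)=\mathcal R(p)\mathcal R(p)^\top$. On a tree $D$ has full column rank, and
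$$P(p)\succeq4\,\lambda_{\min}(D^\top D)\,\min_k\|p_{i_k}-p_{j_k}\|^2\,I_{|\mathcal E|}. \tag{2}$$

## 3. Problem Formulation

### 3.1 System Model

Agent $i$ has position $p_i$, Euler angles $q_i$ and body-frame angular velocity $\omega_i$. It obeys
$$m_i\ddot p_i=f_in_i+w_i,\qquad n_i=R(q_i)b_i,\qquad f_i\ge0, \tag{3a}$$
$$\dot q_i=J(q_i)\omega_i,\qquad M_i\dot\omega_i+\omega_i\times M_i\omega_i=\tau_i+\mu_i, \tag{3b}$$
where
$$J(q)=\begin{bmatrix}1&\sin\phi\tan\theta&\cos\phi\tan\theta\\0&\cos\phi&-\sin\phi\\0&\sin\phi/\cos\theta&\cos\phi/\cos\theta\end{bmatrix}.$$
The second row of $J$ and the columns of $J^{-1}$ are unit vectors.

The inputs are the thrust $f_i$ and the torque $\tau_i\in\mathbb R^3$. The unit vector $b_i$ is the thrust axis, which is known to agent $i$. The mass $m_i>0$ and the constant inertia matrix $M_i\succ0$ are unknown. The disturbances $w_i,\mu_i$, which include gravity, are unknown bounded functions, measurable in time and continuous in the state. We put
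$$W=\max_i\sup\|w_i\|/m_i.$$
Each agent has a clock and measures its own $\dot p_i,q_i,\omega_i$, as well as the relative positions and orientations of its neighbors.

Each edge has a collision distance, a desired distance and a connectivity distance, with $0<d_{k,\rm col}<d_{k,\rm des}<d_{k,\rm con}$. It also has a desired orientation difference $q_{k,\rm des}$. We require that $p(0)$ belong to the set
$$\{p:\ d_{k,\rm col}<\|p_{i_k}-p_{j_k}\|<d_{k,\rm con},\ \forall k\in\mathcal E\},$$
and we denote by $\mathcal P$ the connected component of this set that contains $p(0)$.

**Assumption 1.** The graph is connected, and there is a $\lambda>0$ such that $P(p)\succeq\lambda I_{|\mathcal E|}$ for all $p\in\mathcal P$.

By (2), this holds for every tree. It also holds if $p(0)$ is near a minimally and infinitesimally rigid realization of the desired distances and the distance intervals are narrow enough. Indeed, near such a realization the squared lengths are local coordinates modulo rigid motions.

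**Assumption 2.** Pitch limits $0<\bar\theta_i\le\arccos|\mathbf e_1^\top b_i|$ are given, and $|\theta_i(0)|<\bar\theta_i$ for all $i$. Moreover, there are angles $q_i^*$ such that $q^*_{j_k}-q^*_{i_k}=q_{k,\rm des}$ for all $k$ and $|\theta_i^*|<\bar\theta_i$ for all $i$.

For the usual axis $b_i=\mathbf e_3$ one may take $\bar\theta_i=\pi/2$. The assumption then says only that the initial attitudes, and some realization of the desired ones, avoid the Euler singularity. The agents need not know $q^*$.

### 3.2 Problem Statement

Following Nikou et al. (2016), define
$$e_k^p=\|p_{i_k}-p_{j_k}\|^2-d_{k,\rm des}^2,\qquad e_k^q=[e_k^\phi,e_k^\theta,e_k^\psi]^\top=q_{j_k}-q_{i_k}-q_{k,\rm des},$$
together with $C_{k,\rm col}=d_{k,\rm des}^2-d_{k,\rm col}^2$ and $C_{k,\rm con}=d_{k,\rm con}^2-d_{k,\rm des}^2$.

**Problem 1.** Let $\rho_k^p,\rho_k^q$ be performance functions with $\rho_k^p(0)=1$ and $\rho_k^q(0)>\|e_k^q(0)\|_\infty$. Design decentralized laws $f_i\ge0$ and $\tau_i$, using no knowledge of $m_i,M_i,w_i,\mu_i$, that keep $\dot p_i,\omega_i,f_i,\tau_i$ bounded and guarantee, for all $t\ge0$, $k\in\mathcal E$ and $i\in\mathcal V$,
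$$-C_{k,\rm col}\,\rho_k^p<e_k^p<C_{k,\rm con}\,\rho_k^p,\qquad\|e_k^q\|_\infty<\rho_k^q,\qquad|\theta_i|<\bar\theta_i. \tag{4}$$

Since $\rho_k^p\le1$, the first condition includes collision avoidance and connectivity maintenance between neighbors.

## 4. Problem Solution

### 4.1 Error Derivation

Introduce $\chi_i=\phi_i-2\psi_i$ and $e_k^\chi=e_k^\phi-2e_k^\psi$. The team will advance rapidly in yaw, while $\chi_i$ and $\theta_i$ vary at bounded rates. In these coordinates, $n_i=n(\psi_i;\chi_i,\theta_i,b_i)$, where
$$n(s;\chi,\theta,b)=R_z(s)R_y(\theta)R_x(\chi+2s)\,b. \tag{5}$$
The next lemma shows that one revolution in $s$ offers thrust against every error direction.

**Lemma 2.** *Let $\mathcal K$ be a compact set of pairs $(\theta,b)$ with $\|b\|=1$ and $|\theta|<\arccos|\mathbf e_1^\top b|$. There is a $c_*>0$ such that, for all $(\theta,b)\in\mathcal K$, $\chi\in\mathbb R$ and $\xi\in\mathbb R^3$,*
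$$\int_0^{2\pi}\big[-\xi^\top n(s;\chi,\theta,b)\big]_+^2\,ds\ge c_*^2\|\xi\|^2.$$

A spin about one fixed axis would not have this property, since it moves the thrust axis along a circle, and a circle lies in a closed half-space through the origin.

### 4.2 Performance Functions

Fix a constant $l$ that is at least the decay rate of every $\rho_k^q$, so that $\rho_k^q(t)\ge e^{-lt}\rho_k^q(0)$. Define
$$\xi_k^p=\frac{e_k^p}{\rho_k^p},\qquad\xi_k^\theta=\frac{e_k^\theta}{\rho_k^q},\qquad\xi_k^x=\frac{e_k^x(t)-e^{-lt}e_k^x(0)}{\rho_k^q(t)}\quad(x\in\{\chi,\psi\}),$$
and put $\sigma_k=\frac13\left(1-\|e_k^q(0)\|_\infty/\rho_k^q(0)\right)>0$. If $|\xi_k^\chi|<\sigma_k$ and $|\xi_k^\psi|<\sigma_k$, then
$$|e_k^\phi|\le e^{-lt}|e_k^\phi(0)|+\rho_k^q\,|\xi_k^\chi+2\xi_k^\psi|<(1-3\sigma_k)\rho_k^q+3\sigma_k\rho_k^q=\rho_k^q,$$
and likewise $|e_k^\psi|<\rho_k^q$. Hence (4) holds on the common domain of the potentials
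$$U^p=\sum_kB_{C_{k,\rm col},C_{k,\rm con}}(\xi_k^p),\qquad U^\theta=\sum_kB_1(\xi_k^\theta)+\sum_iB_{\bar\theta_i}(\theta_i),$$
$$U^\chi=\sum_kB_{\sigma_k}(\xi_k^\chi),\qquad U^\psi=\sum_kB_{\sigma_k}(\xi_k^\psi).$$
These are functions of time and of the stacked vectors $p,\theta,\chi,\psi$, respectively. We restrict $U^p$ to $p\in\mathcal P$.

**Lemma 3.** *Under Assumptions 1 and 2, the four potentials are regular.*

### 4.3 Control Design

Choose any gains $\gamma_i,\gamma_i'>0$ and any exponent $r\ge1$.

**Step I-a.** Define the reference velocity and the normalized velocity error
$$v_{i,\rm des}=-\nabla_{p_i}U^p,\qquad\xi_i^v=\frac{\dot p_i-v_{i,\rm des}}{\rho_i^v}, \tag{6}$$
where the performance function $\rho_i^v$ is chosen so that $\|\xi_i^v(0)\|<1$.

**Step I-b.** Design the thrust and the *turning demand*
$$f_i=\gamma_i\|\omega_i\|\,\big[-n_i^\top\xi_i^v\big]_+,\qquad\nu_i=\big(1-\|\xi_i^v\|^2\big)^{-1-r}-1. \tag{7}$$

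**Step II-a.** Define the reference rates
$$u_i^\chi=-\frac{\partial U^\chi}{\partial\chi_i},\qquad u_i^\theta=-\frac{\partial U^\theta}{\partial\theta_i},\qquad u_i^\psi=\nu_i-\frac{\partial U^\psi}{\partial\psi_i},$$
and set
$$\omega_{i,\rm des}=J^{-1}(q_i)\,\big[u_i^\chi+2u_i^\psi,\ u_i^\theta,\ u_i^\psi\big]^\top. \tag{8}$$

**Step II-b.** Design the torque
$$\tau_i=-\gamma_i'\,\frac{\xi_i^\omega}{1-\|\xi_i^\omega\|^2},\qquad\xi_i^\omega=\frac{\omega_i-\omega_{i,\rm des}}{\rho_i^\omega}, \tag{9}$$
where the performance function $\rho_i^\omega$ is chosen so that $\|\xi_i^\omega(0)\|<1$.

**Remark 1.** The derivatives in (6) and (8) involve only the terms of agent $i$ and of its incident edges. No neighbor's velocity is used. The demand $\nu_i$ is never transmitted: agent $i$ starts to turn, and the barrier $U^\psi$ makes the others follow.

**Remark 2.** Because of the factor $\|\omega_i\|$ in (7), impulse is delivered per radian turned. An agent therefore loses nothing when the others hurry it through the favorable part of a revolution.

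### 4.4 Stability Analysis

**Theorem 1.** *Under Assumptions 1 and 2, the protocol (6)–(9) solves Problem 1. More precisely, every maximal solution of the closed loop exists for all $t\ge0$ and has the following properties.*

*(a) The inequalities (4) hold.*

*(b) The signals $\omega_i,f_i,\tau_i$ are bounded, and $\|\dot p_i\|\le V$, where $V$ does not depend on the masses, the inertia matrices or the disturbances.*

*(c) There is a constant $C$, independent of the inertia matrices and the disturbances, such that for all $t,T\ge0$ and $i\in\mathcal V$,*
$$\int_t^{t+T}(\|\omega_i\|+f_i)\,ds\le C\big(1+(1+W)T\big),\qquad\|\omega_i(t)\|+f_i(t)\le C(1+W)^{1+1/r}.$$

**Proof.** We first obtain a maximal solution inside the funnels, and then show that it stays away from their boundaries.

**Phase A.** Let $\mathcal D$ be the set of times and states at which the four potentials are defined and $\|\xi_i^v\|<1$, $\|\xi_i^\omega\|<1$ for all $i$. This set is relatively open and contains the initial point. The closed loop satisfies the hypotheses of Proposition 1 on $\mathcal D$, so it has a maximal solution. Fix any such solution, defined on $[0,t_{\max})$. By Section 4.2, it satisfies (4) on this interval.

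**Phase B.** All estimates below hold on $[0,t_{\max})$. In B1–B4, $C$ denotes constants that may change from line to line. They do not depend on $t_{\max}$, the inertia matrices or the disturbances.

*B1. Distances.* By (6),
$$\dot p_i=-\nabla_{p_i}U^p+\rho_i^v\xi_i^v,\qquad\|\rho_i^v\xi_i^v\|<\rho_i^v(0).$$
Lemmas 1(i) and 3 bound $U^p$, so each $\xi_k^p$ stays in a compact subset of its interval. Consequently $v_{i,\rm des}$ and $\dot p_i$ are bounded, and differentiating $v_{i,\rm des}$ shows that $\dot v_{i,\rm des}$ is bounded too. These bounds do not involve the masses either, which gives the constant $V$.

Put $g_i=[-n_i^\top\xi_i^v]_+\in[0,1]$ and $\kappa_i=\gamma_i/(m_i\rho_i^v)$. The functions $\kappa_i$ lie between two positive constants $\underline\kappa$ and $\bar\kappa$. By (3a) and (7),
$$\dot\xi_i^v=\kappa_i\|\omega_i\|g_in_i+\delta_i^v,\qquad\delta_i^v=\frac{w_i/m_i-\dot v_{i,\rm des}-\dot\rho_i^v\xi_i^v}{\rho_i^v}. \tag{10}$$
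We have $\|\delta_i^v\|\le\Delta$, where $\Delta=C(1+W)\ge1$. Since $g_i\,n_i^\top\xi_i^v=-g_i^2$, it follows that
$$\frac d{dt}\|\xi_i^v\|^2\le-2\underline\kappa\,\|\omega_i\|g_i^2+2\Delta. \tag{11}$$

*B2. Orientations.* By (8) and (9), $\dot q_i$ differs from $J(q_i)\omega_{i,\rm des}$ by $J(q_i)\rho_i^\omega\xi_i^\omega$. The second row of $J$ is a unit vector, so $\dot\theta=-\nabla U^\theta+\delta^\theta$ with $\|\delta^\theta\|\le C$. Lemma 1(i) bounds $U^\theta$ and $\dot\theta$. Thus each $\theta_i$ stays in a fixed compact subset of $(-\bar\theta_i,\bar\theta_i)$. In particular $\|J(q_i)\|\le C$, and Lemma 2 applies along the solution with a single constant $c_*$.

The remaining angles therefore satisfy
$$\dot\chi=-\nabla U^\chi+\delta^\chi,\qquad\dot\psi=-\nabla U^\psi+\nu+\delta^\psi,\qquad\|\delta^\chi\|,\|\delta^\psi\|\le C, \tag{12}$$
where $\nu=[\nu_1,\dots,\nu_N]^\top$. Lemma 1(i) bounds $U^\chi$ and $\dot\chi$. Writing $\bar\nu=\sum_j\nu_j$, we obtain
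$$|\dot\chi_i|+|\dot\theta_i|\le C,\qquad|\dot\psi_i|\le C\|\omega_i\|,\qquad\|\omega_i\|\le C\big(1+\bar\nu+\|\nabla U^\psi\|\big). \tag{13}$$

Let $I=[t_1,t_2]\subset[0,t_{\max})$. Lemma 1(ii), applied to the yaw equation in (12), and (13) give
$$\int_I\|\omega_i\|\,dt\le C\Big(1+|I|+\int_I\bar\nu\,dt\Big). \tag{14}$$
The entries of $\nabla U^\psi$ sum to zero, so $\sum_j\dot\psi_j\ge\bar\nu-C$. Moreover, $|\psi_i-\psi_j|\le C$ for all $i,j$, by (4) and the connectedness of $\mathcal G$. Hence every agent follows the total demand:
$$\psi_i(t_2)-\psi_i(t_1)\ge\frac1N\int_I\bar\nu\,dt-C(1+|I|). \tag{15}$$

*B3. Counting revolutions.* By (15), we can fix a constant $L$ such that every $\psi_i$ advances by at least $2\pi$ on any interval $I$ with
$$|I|\le1,\qquad\int_I\bar\nu\,dt=L.$$
Call such an interval a *round*. By (14), there is a constant $K$ such that $\int_I\|\omega_i\|\,dt\le K$ on every round. For any interval, put
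$$E_i(I)=\int_I\|\omega_i\|g_i^2\,dt.$$

We claim that there are constants $c_1\in(0,1]$ and $c_2>0$ such that every round $I=[t_1,t_2]$ of length at most $h:=c_1/\Delta$ satisfies
$$\sum_iE_i(I)\ge c_2. \tag{16}$$

If $\|\xi_j^v\|<1/2$ throughout $I$ for all $j$, then $L\le N(4/3)^{1+r}c_1$, which is false for small $c_1$. So there are an agent $i$ and a time $t^*\in I$ with $\|\xi_i^v(t^*)\|\ge1/2$. Write $E=E_i(I)$. By (10) and the Cauchy–Schwarz inequality,
$$\|\xi_i^v(t)-\xi_i^v(t^*)\|\le\bar\kappa\sqrt{KE}+c_1,\qquad t\in I.$$
Freeze all variables except yaw at $t^*$, and define
$$g^*(s)=\big[-\xi_i^v(t^*)^\top n(s;\chi_i(t^*),\theta_i(t^*),b_i)\big]_+.$$
The map (5) is 1-Lipschitz in each of $\chi$ and $\theta$. By (13), these angles change by at most $Ch\le Cc_1$ on $I$. Therefore
$$g^*(\psi_i(t))\le g_i(t)+\bar\kappa\sqrt{KE}+Cc_1,\qquad t\in I. \tag{17}$$
On the other hand, $g^*$ is $2\pi$-periodic and $\psi_i$ advances by at least $2\pi$. Lemma 2 and (13) give
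$$\frac{c_*^2}4\le\int_{\psi_i(t_1)}^{\psi_i(t_2)}g^*(s)^2\,ds=\int_Ig^*(\psi_i)^2\,\dot\psi_i\,dt\le C\int_Ig^*(\psi_i)^2\,\|\omega_i\|\,dt.$$
Insert (17) and use the triangle inequality in $L^2$ for the measure $\|\omega_i\|\,dt$, whose total mass is at most $K$. This yields
$$c_*/2\le C\big(\sqrt E+c_1\big),$$
with $C$ independent of $c_1$. Choosing $c_1\le c_*/(4C)$ gives $\sqrt E\ge c_*/(4C)$, which proves (16).

Now let $I\subset[0,t_{\max})$ be any compact interval with $|I|\le h$. Integrating (11) and using $\|\xi_i^v\|<1$, we get
$$E_i(I)\le\frac{1+2c_1}{2\underline\kappa}\qquad\text{for all }i.$$
The interval $I$ contains $\lfloor L^{-1}\int_I\bar\nu\,dt\rfloor$ non-overlapping rounds, and each of them contributes at least $c_2$ to $\sum_iE_i(I)$. Their number is therefore bounded, and
$$\int_I\bar\nu\,dt\le C\qquad\text{whenever }|I|\le h. \tag{18}$$

*B4. The velocity funnels.* Put $y_i=(1-\|\xi_i^v\|^2)^{-r}$. Then $y_i\le1+\nu_i$, and (11) gives
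$$\dot y_i\le2r\Delta(1+\nu_i).$$
For $t\le h$, integration from $0$ and (18) give $y_i(t)\le C\Delta$. For $t>h$, (18) provides a time $t'\in[t-h,t]$ with $\nu_i(t')\le C/h$. Integrating from $t'$ gives
$$y_i(t)\le1+C/h+2r\Delta(h+C)\le C\Delta.$$
Thus $\|\xi_i^v\|$ is bounded away from $1$, and $\nu_i\le C\Delta^{1+1/r}$. Lemma 1(i) now applies to the yaw equation in (12). Together with (13) and $f_i\le\gamma_i\|\omega_i\|$, it gives
$$(U^\psi)^2+\|\omega_i\|+f_i\le C\Delta^{1+1/r}. \tag{19}$$

*B5. The torques.* All barrier arguments and all $\xi_i^v$ now lie in compact subsets of their domains. The rates $\dot q_i$ and $\dot\xi_i^v$ are bounded by (19) and (10). Differentiating (8) therefore shows that $\dot\omega_{i,\rm des}$ is bounded. Since $\omega_i$ and $\mu_i$ are bounded, (3b) and (9) give
$$\frac12\frac d{dt}\|\xi_i^\omega\|^2\le-\frac{\gamma_i'}{\rho_i^\omega(0)\,\lambda_{\max}(M_i)}\,\frac{\|\xi_i^\omega\|^2}{1-\|\xi_i^\omega\|^2}+C',$$
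where $C'$ may depend on $M_i$ and the disturbances, but not on $t_{\max}$. The right-hand side is negative when $\|\xi_i^\omega\|$ is close to $1$. Hence $\|\xi_i^\omega\|$ is bounded away from $1$, and $\tau_i$ is bounded.

If $t_{\max}$ were finite, the bounded velocities would keep $p$ and $q$ bounded. The graph of the solution would then lie in a compact subset of $\mathcal D$, contradicting Proposition 1. So $t_{\max}=\infty$, and (a) and (b) follow.

The pointwise bound in (c) is contained in (19). For the integral bound, cover $[t,t+T]$ by at most $1+T/h$ intervals of length $h$, and combine (18), (14) and $f_i\le\gamma_i\|\omega_i\|$. ∎

**Remark 3.** Absolute positions are not regulated, so the team may drift, and roll and yaw grow without bound while it tumbles. Pitch can be kept arbitrarily close to zero, provided that the initial and desired pitch angles allow it. The constants in Theorem 1 depend on the team and on the initial conditions. As in Nikou et al. (2016), collisions are excluded between neighbors only.

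### 4.5 Relative Rotations

Zero Euler-angle differences mean equal attitudes. Nonzero constant differences, however, need not keep the relative rotation constant while the team tumbles. Relative rotations can be prescribed instead, at the price of one exchange of data at $t=0$. Write $R_i\in SO(3)$ for the attitude of agent $i$, with the kinematics in (3b) written on $SO(3)$.

**Corollary 1.** *Let $\mathcal G$ be a tree, let the thrust axes and initial attitudes be arbitrary, and let $Q_k\in SO(3)$. Put $\alpha_k=\operatorname{dist}(R_{i_k}^\top R_{j_k},Q_k)$, and suppose that $\alpha_k(0)<\rho_k^q(0)$. After a one-time initialization, a decentralized model-free protocol guarantees $\alpha_k(t)<\rho_k^q(t)$ for all $t\ge0$, the distance bounds in (4), and statements (b) and (c) of Theorem 1.*

**Proof.** Choose a smooth function $\eta$ with $\eta(0)=1$, $0\le\eta(t)\le e^{-lt}$, and $\eta(t)=0$ for $t\ge1$. For each edge, follow a shortest geodesic from the initial relative rotation to $Q_k$, with remaining distance $\eta(t)\alpha_k(0)$. Hold one agent at its initial attitude and multiply these rotations along the tree. This gives smooth references $\bar R_i(t)$ with $\bar R_i(0)=R_i(0)$, which are constant for $t\ge1$. Let $\bar\omega_i$ be their body angular velocities, and set
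$$\tilde R_i=R_i\bar R_i^\top,\qquad\tilde b_i=\bar R_ib_i,\qquad\tilde\omega_i=\bar R_i(\omega_i-\bar\omega_i),\qquad\tilde\tau_i=\bar R_i\tau_i.$$
Then $\tilde R_i(0)=I_3$, $n_i=\tilde R_i\tilde b_i$, and $\tilde\omega_i$ is the body angular velocity of $\tilde R_i$. Moreover, $\dot{\tilde\omega}_i$ equals $\bar R_iM_i^{-1}\bar R_i^\top\tilde\tau_i$ plus terms that are bounded whenever $\tilde\omega_i$ is bounded.

The finitely many smooth arcs $\pm\tilde b_i([0,1])$ do not cover the unit sphere. We may therefore choose the inertial frame so that they miss $\mathbf e_1$, and put
$$\bar\theta_i=\min_t\arccos|\mathbf e_1^\top\tilde b_i(t)|>0.$$
Apply (6)–(9) to the new variables, with $q_{k,\rm des}=0$ and orientation performance functions
$$\tilde\rho_k=\tfrac13\big(1-\alpha_k(0)/\rho_k^q(0)\big)\rho_k^q.$$
Assumption 2 holds with $q^*=0$.

The proof of Theorem 1 carries over with three observations. Lemma 2 is uniform over the compact set of pairs $(\tilde\theta_i,\tilde b_i(t))$ that can occur. Freezing $\tilde b_i$ at $t^*$ adds at most $Ch$ to the right-hand side of (17). Part B5 needs only that the matrix multiplying the torque be uniformly positive definite. Statements (b) and (c) then follow because $\bar\omega_i$ is bounded. Finally, bi-invariance and (1) give
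$$\alpha_k\le\operatorname{dist}(\tilde R_{i_k},\tilde R_{j_k})+\eta\,\alpha_k(0)<3\tilde\rho_k+\frac{\alpha_k(0)}{\rho_k^q(0)}\,\rho_k^q=\rho_k^q.\qquad∎$$

## 5. Fundamental Limitations

We now show that perpetual rotation is forced by the problem itself. The results of this section apply to arbitrary inputs, including those computed centrally with full knowledge of the model.

**Theorem 2.** *Let $k=\{i,j\}$ be an edge with $b_i=b_j$ and $q_{k,\rm des}=0$. Let $w_i=m_iWa_i$ and $w_j=m_jWa_j$, where $W>0$ and $a_i,a_j$ are constant unit vectors at an angle $\vartheta\in(0,\pi]$. Suppose that a solution of (3) satisfies $\|\dot p_i\|,\|\dot p_j\|\le V$ and $\|e_k^q\|_\infty\le\vartheta/24$ for all large $t$. Then*
$$\liminf_{T\to\infty}\frac1T\int_0^T\|\omega_i\|\,dt\ge\frac{\vartheta\sin(\vartheta/8)}4\,\frac WV,\qquad\liminf_{T\to\infty}\frac1T\int_0^Tf_i\,dt\ge m_iW.$$

**Proof.** Let $I$ be an interval of length $T_0=2V/(W\sin(\vartheta/8))$ on which the hypotheses hold. For the first inequality it suffices to show that $\int_I\|\omega_i\|\,dt\ge\vartheta/2$.

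Suppose otherwise. Since $\|\dot n_i\|\le\|\omega_i\|$, the axis $n_i$ stays within the angle $\vartheta/4$ of the midpoint $n_0$ of its path. By (1), $n_j$ stays within $3\vartheta/8<\pi/2$ of $n_0$. The two corresponding circular cones are convex and the thrusts are non-negative. Hence the impulses $\int_If_in_i\,dt$ and $\int_If_jn_j\,dt$ lie in the respective cones.

Integrating (3a) gives
$$\Big\|\frac1{m_iWT_0}\int_If_in_i\,dt+a_i\Big\|\le\frac{2V}{WT_0}=\sin(\vartheta/8).$$
The impulse of agent $i$ is thus nonzero and within the angle $\vartheta/8$ of $-a_i$. The same holds for agent $j$ and $-a_j$. The triangle inequality on the sphere now yields
$$\vartheta\le\frac\vartheta8+\frac\vartheta4+\frac{3\vartheta}8+\frac\vartheta8=\frac{7\vartheta}8,$$
a contradiction.

For the second inequality, integrate (3a) over $[0,T]$ to get $\int_0^Tf_i\,dt\ge m_i(WT-\|\dot p_i(T)-\dot p_i(0)\|)$. ∎

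The orientation hypothesis follows from (4) whenever the steady-state value of $\rho_k^q$ is less than $\vartheta/24$. Since $V$ in Theorem 1 does not depend on $W$, the two theorems give matching bounds in this setting. Among controllers with a disturbance-independent speed bound, the best worst-case mean angular speed and mean thrust both have order $W$ as $W\to\infty$.

**Proposition 2.** *Under each of the following restrictions, there are data satisfying Assumptions 1 and 2 for which no inputs meet the requirements of Problem 1:*

*(a) some agent has no thruster;*

*(b) the torque of some agent is confined to a half-space $\{\tau:a^\top\tau\ge0\}$ with $\|a\|=1$, for instance because it has only two torque axes;*

*(c) all agents satisfy $\|\tau_i\|\le\Lambda f_i$ for a given $\Lambda>0$.*

**Proof.** In case (a), a constant $w_i\ne0$ makes the speed unbounded. In case (b), take $M_i=I_3$ and $\mu_i=a$. Then $a^\top\dot\omega_i\ge1$, so $\omega_i$ is unbounded.

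In case (c), take two agents initially at rest, with $m_i=1$, $M_i=I_3$, $\mu_i=0$ and $b_i=\mathbf e_3$. Let $q_1(0)=[\pi,0,0]^\top$ and $q_2(0)=0$, so that $n_1(0)=-\mathbf e_3$ and $n_2(0)=\mathbf e_3$. Let
$$w_2=-w_1=\mathbf e_3,\qquad p_2(0)-p_1(0)=(d_{\rm con}-\epsilon)\mathbf e_3,$$
where $0<\epsilon<\min\{\pi/(6\Lambda),\,d_{\rm con}-d_{\rm col}\}$.

Put $F_i(t)=\int_0^t\int_0^sf_i(s')\,ds'\,ds$. Since $\dot\omega_i=\tau_i$, the axis $n_i$ turns by at most $\Lambda F_i(t)$ up to time $t$. As long as both axes have turned by at most $\pi/3$,
$$\mathbf e_3^\top(p_2-p_1)\ge d_{\rm con}-\epsilon+\tfrac12(F_1+F_2)+t^2. \tag{20}$$
If connectivity is maintained, (20) forces $F_1+F_2<2\epsilon$, so both axes have in fact turned by less than $\pi/3$. By continuity, (20) holds for all $t$. At $t=\sqrt\epsilon$ it contradicts connectivity. ∎

**Remark 4.** Model (3) describes, for example, an idealized spacecraft with one thruster and separate attitude actuators. Case (c) shows that Theorem 1 cannot be transferred without further restrictions to a multirotor whose torques come from parallel one-way rotors.

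## 6. Conclusions and Future Work

Under the stated graph and pitch conditions, three independent torques and one non-negative thrust per body suffice for decentralized, model-free distance and orientation formation control with prescribed performance. The missing force directions are recovered by a synchronized tumble. Rotation cannot be avoided in general, and the protocol attains its optimal mean order for a fixed speed bound. Open directions include actuator saturation, the dependence of the turning rate on the team size, and the conditions under which coupled thrust and torque still allow a solution.

## Appendix A

**Proof of Lemma 1.** For each barrier, $1+|B'|$ and $1+B^2$ are positive and continuous. Both grow like the inverse square of the distance to an endpoint, so their ratio lies between two positive constants. Hence $1+S$ is comparable to $1+U^2$.

Put $G=\|\nabla U\|$. Regularity gives $G\le c_0S$ and $S\le c_0(1+G)$. There is thus a constant $A\ge1$ with
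$$A^{-1}(1+U^2)\le1+G\le A(1+U^2). \tag{A.1}$$
Along the solution,
$$\dot U\le-G^2+G\|\delta\|+c_0S\le(1+G)\big(A_0+\|\delta\|-G\big),\qquad A_0=1+c_0^2. \tag{A.2}$$

If $\|\delta\|\le\bar\delta$, then $\dot U<0$ whenever $1+U^2>A(1+A_0+\bar\delta)$. So $1+U^2$ never exceeds the larger of this threshold and its initial value. Together with (A.1), this proves (i).

Dividing (A.2) by $1+U^2$ and using (A.1) gives
$$\frac d{dt}\arctan U\le A\big(A_0+\|\delta\|\big)-\frac GA.$$
Since $0\le\arctan U<\pi/2$, integration proves (ii). ∎

**Proof of Lemma 2.** By homogeneity, periodicity in $\chi$ and compactness, it suffices to show that $\xi^\top n(s)\ge0$ for all $s$ implies $\xi=0$.

Put $b_\parallel=\mathbf e_1^\top b$ and $b_\perp=\sqrt{1-b_\parallel^2}>0$. For a suitable constant $u_0$ and $u=2s+u_0$,
$$R_x(\chi+2s)\,b=[b_\parallel,\ b_\perp\cos u,\ b_\perp\sin u]^\top.$$
Writing $n=[n_x,n_y,n_z]^\top$, we obtain
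$$n_z=-b_\parallel\sin\theta+b_\perp\cos\theta\,\sin u,$$
$$n_x+\mathrm i\,n_y=e^{\mathrm is}\Big(b_\parallel\cos\theta+\frac{\mathrm i\,b_\perp}2\big[(1-\sin\theta)e^{\mathrm iu}+(1+\sin\theta)e^{-\mathrm iu}\big]\Big).$$

The shift $s\mapsto s+\pi$ preserves $n_z$ and changes the signs of $n_x$ and $n_y$. Adding the inequalities at $s$ and $s+\pi$ gives $\xi_zn_z(s)\ge0$ for all $s$. The condition $|\theta|<\arccos|b_\parallel|$ implies $|b_\parallel\sin\theta|<b_\perp\cos\theta$, so $n_z$ takes both signs. Hence $\xi_z=0$.

Now $\xi^\top n(s+\pi)=-\xi^\top n(s)$, and so $\xi^\top n$ vanishes identically. Its third harmonic in $s$ has amplitude $\|\xi\|\,b_\perp(1-\sin\theta)/2$. Therefore $\xi=0$. ∎

**Proof of Lemma 3.** On the domains in question, the distances between neighbors and the normalized errors are bounded. The performance functions are bounded away from zero and have bounded derivatives. This gives the required bounds on $\nabla\xi_j$ and $\partial_t\xi_j$, so it remains to bound $S$.

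For $U^p$, we have $\nabla U^p=\mathcal R(p)^\top\zeta$, where $\zeta_k=B_k'(\xi_k^p)/\rho_k^p$ and $B_k$ is the barrier of edge $k$. Assumption 1 and $\rho_k^p\le1$ give
$$\|\nabla U^p\|\ge\sqrt{\lambda/|\mathcal E|}\;S.$$

For the other potentials we use an elementary inequality. Given a barrier $B$ and a point $\xi^*$ of its interval, there is a $c>0$ such that
$$(\xi-\xi^*)B'(\xi)\ge c\,|B'(\xi)|-1/c. \tag{A.3}$$
Indeed, near the endpoints $B'$ has the sign of $\xi-\xi^*$ and $|\xi-\xi^*|$ is bounded below, while elsewhere $B'$ is bounded.

For $U^\theta$, each $\xi_k^\theta$ is linear in $\theta-\theta^*$, so
$$(\theta-\theta^*)^\top\nabla U^\theta=\sum_k\xi_k^\theta B_1'(\xi_k^\theta)+\sum_i(\theta_i-\theta_i^*)B_{\bar\theta_i}'(\theta_i).$$
Since $\|\theta-\theta^*\|\le\pi\sqrt N$ and $|\theta_i^*|<\bar\theta_i$, inequality (A.3) gives $S\le C(1+\|\nabla U^\theta\|)$.

For $x\in\{\chi,\psi\}$, let $x^*$ be the value of $x$ at $q^*$, and put $z=x-x^*-e^{-lt}(x(0)-x^*)$. Then $\xi_k^x=(z_{j_k}-z_{i_k})/\rho_k^q$. With $\mathbf 1$ the vector of ones,
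$$(z-z_1\mathbf 1)^\top\nabla U^x=\sum_k\xi_k^xB_{\sigma_k}'(\xi_k^x).$$
The vector $z-z_1\mathbf 1$ is bounded on the domain, because $|z_{j_k}-z_{i_k}|<\sigma_k\rho_k^q(0)$ and $\mathcal G$ is connected. Applying (A.3) once more gives $S\le C(1+\|\nabla U^x\|)$. ∎
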